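# The Cache Complexity of Iterative Propagation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory traffic needed to run $T$ sweeps of measure propagation, or of any synchronous neighborhood update, on an arbitrary undirected graph. In the red-blue pebbling model, the optimum for a cache of size $M$ is the value $\Phi(M)$ of an explicit covering program, up to absolute constant factors in traffic and cache size. We prove that every graph has a single in-place order of updates that attains this optimum for all cache sizes at once, even against schedules that know the cache size and may recompute values. For $P$ threads with private caches, the optimum is $\Phi(PM)$ plus a partitioning term, which we determine up to the logarithm of the maximum degree. An order within a factor $O(\log M)$ of optimal for every $M$ can be planned in nearly linear time. On minor-free and doubling graphs a constant factor is achievable in polynomial time.

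## 1 Introduction

Large graph-based semi-supervised learning problems are usually solved by *sweeps*, in which each vertex recomputes its label distribution from those of its neighbors [1, 2]. Subramanya and Bilmes [1] ran such an iteration, *measure propagation* (MP), on 120 million vertices. They attributed its sub-linear parallel speedup to cache behavior, and improved it with a greedy node ordering. Their work raises the question of how little memory traffic the iteration needs on a given graph, and whether one ordering can be right for every cache.

Reordering nodes within a sweep has limited effect. If there are $m$ weights and the cache holds $M$ words, each sweep reloads at least $m-M$ weights. Larger savings require *temporal blocking*, which advances a cached region through several sweeps before moving on [3–9]. The theory of this technique has three gaps. (a) Matching upper and lower bounds are known for meshes [3], but to our knowledge no formula covers all graphs. (b) Cache-oblivious schedules are known for regular grids [5], while some other computations have no schedule that suits all memory hierarchies [10]. (c) The general-purpose approximation algorithm loses polylogarithmic factors in both traffic and cache size, and competes only with schedules that never recompute [11].

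We address all three. Call the distance from $v$ to the complement of a set $S$ the *depth* of $v$ in $S$. We show that the optimal traffic is the cheapest fractional way to give every vertex total depth $T$ using sets that fit in the cache (Theorems 3.1 and 3.2). One order of updates attains it for every cache size (Theorem 3.5). These results assume nothing about degrees or geometry. We then treat many threads (Theorem 4.1) and give a fast construction (Theorem 4.2).

Our schedules compute exactly the iterates of the ordinary sweeps, so convergence results for MP are unaffected. Throughout, an upper bound may use a cache that is larger by a constant factor than the one in the matching lower bound.

## 2 Graph-based Propagation

Let $\mathcal G=(V,E)$ be connected and undirected, with $n\ge2$ vertices, maximum degree $\Delta$ and hop distance $d$. Let $\mathcal N'(v)$ consist of $v$ and its neighbors. Write
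$$s(v)=|\mathcal N'(v)|,\qquad \operatorname{vol}(S)=\sum_{v\in S}s(v),\qquad m=\operatorname{vol}(V),\qquad B(v,r)=\{u:d(u,v)<r\}.$$
A function on $V$ is *Lipschitz* if it changes by at most 1 across each edge.

Given weights $w_{vu}$ and initial values $z_v^0$, the task is to evaluate
$$z_v^t=F_t\Big(\sum_{u\in\mathcal N'(v)}f_t(w_{vu},z_u^{t-1})\Big),\qquad t=1,\dots,T. \tag{1}$$
We call this the *update* $(v,t)$, and call its summands *terms*. In MP the odd and even sweeps produce the measures $p$ and $q$, with $f_t(w,z)=w\log z$ and $f_t(w,z)=wz$ respectively. Labels and normalizing constants are stored with $w_{vv}$ and carried by its term. Label propagation and repeated multiplication by a sparse symmetric matrix also have the form (1).

**The machine.** We use the red-blue pebbling model [3], extended to allow any order of summation. A word holds a weight, a value or a partial sum, so the number of classes is treated as fixed. The inputs start in an unbounded memory, and the cache, of $M$ words, starts empty. Using cached words, the machine may form a term, add two disjoint partial sums of the same update, or apply $F_t$ to a complete sum. Results may be stored, discarded or recomputed. Let $Q(M)$ be the least number of loads and stores needed to compute all $z_v^T$. As usual in this model, the description of the schedule is not charged.

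An *order* lists every update once, placing $(v,t)$ after $(u,t-1)$ for all $u\in\mathcal N'(v)$. It can be executed in place with two slots per vertex, since all uses of $z_v^{t-2}$ precede the update $(v,t)$. For MP these slots are the arrays $p$ and $q$.

**The covering program.** A set $S\subseteq V$ is *$M$-admissible* if $\operatorname{vol}(S)\le M$ or $|S|=1$. Subsets of admissible sets are admissible. The depth
$$h_S(v)=\min\{T,\ d(v,V\setminus S)\}$$
is Lipschitz and vanishes outside $S$. Define
$$\Phi(M)=\min\Big\{\sum_S x_S\operatorname{vol}(S)\ :\ x\ge0,\ \ \sum_Sx_Sh_S(v)\ge T\ \ \forall v\Big\}, \tag{2}$$
where $S$ ranges over the $M$-admissible sets.

An *$M$-cover* is a partition of $V$ into *cells* $K$, each with a *step* $\ell_K\in\{1,\dots,T\}$, such that every *halo* $H_K=\{u:d(u,K)<\ell_K\}$ is $M$-admissible. Its cost is $\sum_K\lceil T/\ell_K\rceil\operatorname{vol}(H_K)$. This cost is at least $\Phi(M)$, because placing mass $\lceil T/\ell_K\rceil$ on each $H_K$ is feasible in (2).

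**Relationship to previous work.** The closest works are those of Hong and Kung [3] and Leiserson, Rao and Toledo [4]. Dividing a run into phases, and bounding progress by the growth of balls, come from [3]. Covers with one common step are the neighborhood covers discussed in [4], and they underlie matrix powers kernels [7, 9]. Section 5 shows that neither ball growth nor a common step gives the right answer in general. The blocking covers of [4] use linearity to change the computation, so they lie outside our model and do not apply to MP.

Parallel trade-offs for meshes appear in [12], and optimal layouts for a single mesh sweep in [13]. Pebbling with several processors is studied in [14]. Overlapping neighborhoods of varying width were recently used for external-memory graph search [15].

We borrow several techniques. Our rounding adapts that of Kleinberg and Tardos [16], which was applied to padded decompositions in [17]. Combining solutions lexicographically at geometrically spaced costs follows the tree layouts of [18]. Algorithm 1 uses exponential shifts [19], and estimates ball volumes by sampling in the spirit of [20].

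## 3 Optimal Traffic for All Cache Sizes

We first turn an arbitrary run into a solution of (2). We then round such a solution to a cover, and merge the covers for all cache sizes into one order.

**Theorem 3.1 (Lower Bound).** *For every $\mathcal G$, $T$ and $M$, we have $Q(M)\ge\Phi(2M)/12$.*

*Proof.* Split a run with $Q$ loads into phases of exactly $M$ loads, the last possibly shorter. A weight is *present* in a phase if it is cached at some moment of that phase. Weights cannot be computed, so at most $2M$ are present in any phase. Charging the initial contents of a phase to the loads of the previous one shows that these counts sum to at most $2Q$.

Fix a phase. Let $\pi(v)$ be the fraction of the $s(v)$ weights $w_{vu}$ that are present, and let $S=\{v:\pi(v)=1\}$. Then $\operatorname{vol}(S)\le2M$. Let $\tau(v)$ and $\tau'(v)$ be the largest $t$ for which $z_v^t$ has been computed by the start and by the end of the phase, or 0 if there is none. By (1), both functions are Lipschitz.

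A term of $(v,t)$ formed before the phase has $t\le\tau(u)+1\le\tau(v)+2$ for some $u\in\mathcal N'(v)$. Thus, if $\tau'(v)\ge\tau(v)+3$, all terms of $(v,\tau(v)+3)$ are formed during the phase, and $v\in S$. The function $\tau'-\tau$ is therefore at most 2 outside $S$. It changes by at most 2 across an edge and never exceeds $T$, so
$$\tau'(v)-\tau(v)\le2+2h_S(v).$$

Now fix a weight $w_{vu}$. If its term in $(v,t)$ is formed *for the first time* in this phase, then $\tau(v)<t\le\tau'(v)+2$. There are at most $4+2h_S(v)$ such $t$, and none unless the weight is present. Over the whole run there are exactly $T$. Averaging over $u\in\mathcal N'(v)$ gives
$$T\le\sum_{\text{phases}}\big(4\pi(v)+2h_S(v)\big).$$

For each phase, place mass 2 on $S$ and mass $4\pi(v)$ on each singleton $\{v\}$. The result is feasible for $\Phi(2M)$. A phase contributes at most six times its number of present weights to the objective, so $\Phi(2M)\le12Q$. $\square$

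A solution of (2) ignores the order in which values become available, and it may mix sets of very different depths. The next theorem shows that this gains only a constant factor.

**Theorem 3.2 (Rounding).** *Let $x$ be feasible in (2), with objective value $X$. There is an $M$-cover of cost at most $368X$. Its halos have total volume at most $11m$, and it uses at most $1+\log_2T$ distinct steps.*

*Proof.* Put $\rho(v)=\sum_{S\ni v}x_S$, so that $X=\sum_vs(v)\rho(v)$. Define the scale of $v$ by
$$R(v)=\max\Big\{r\ge0:\ \sum_Sx_S\,(h_S(v)-r)_+\ge T/2\Big\}.$$
Then $R<T$, and $R$ is Lipschitz because every $h_S$ is. The sum above is at least $T-r\rho(v)$, which gives
$$\rho(v)\ge \frac{T}{2R(v)}. \tag{3}$$

Make each vertex with $R(v)<4$ a singleton cell with step 1. By (3), these cells cost at most $8X$ in total.

For $L=1,2,4,\dots$, let
$$V_L=\{v:4L\le R(v)<8L\},\qquad U_L=\{u:d(u,V_L)<L\}.$$
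On $U_L$ we have $3L<R<9L$, so each vertex lies in at most two of the sets $U_L$. Fix $L$ with $V_L\neq\emptyset$, and set
$$\rho_L=\frac{\sum_{u\in U_L}s(u)\rho(u)}{\operatorname{vol}(U_L)},\qquad \ell=\min\{L,\lceil T/\rho_L\rceil\},\qquad g=\ell-1 .$$
By (3), $T/L\le18\rho_L$. Since $\ell\le T$, it follows that
$$\lceil T/\ell\rceil\le36\rho_L,\qquad g\rho_L\le T. \tag{4}$$

Draw an independent sequence of pairs $(S,a)$, with $S$ chosen proportionally to $x_S$ and $a$ uniform in $\{0,\dots,T-1\}$. Assign each $v\in V_L$ to the first pair for which $h_S(v)>a+g$. Such a pair occurs almost surely, because $R(v)>g$. The vertices assigned to one pair form a cell, with step $\ell$. Every $u$ in its halo has $h_S(u)>a\ge0$. Hence the halo is contained in $S$ and is admissible. It is also contained in $U_L$.

Fix $u\in U_L$. Call a pair *near* if $h_S(u)>a$, and *deep* if $h_S(u)>a+2g$. Only a near pair can create a halo containing $u$. After the first deep pair, all vertices of $V_L$ within distance $g$ of $u$ are assigned, so no later halo contains $u$. The expected number of halos containing $u$ is therefore at most
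$$\frac{\Pr[\text{near}]}{\Pr[\text{deep}]}=\frac{\sum_Sx_Sh_S(u)}{\sum_Sx_S(h_S(u)-2g)_+}\le1+\frac{4g\rho(u)}{T}.$$
Here the numerator exceeds the denominator by at most $2g\rho(u)$, and the denominator is at least $T/2$ because $R(u)>2g$.

By (4), the expected total halo volume is at most $5\operatorname{vol}(U_L)$. Fix an outcome meeting this bound. Again by (4), its cells cost at most $180\sum_{u\in U_L}s(u)\rho(u)$. Summing over $L$ and adding the singletons gives cost at most $368X$ and halo volume at most $11m$. Each $L\le T/4$ contributes at most one step. $\square$

An *$M$-tiling* is an ordered partition of the updates into *tiles* with two properties. No update depends on an update in a later tile. Each tile either is a single update or has a *footprint*, the set of vertices it updates, of volume at most $M$. The cost of a tiling is the sum of the volumes of its footprints.

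**Lemma 3.3.** *Every $M$-cover yields an $M$-tiling of no greater cost.*

*Proof.* Maintain a Lipschitz function $\tau$, initially 0, such that the completed updates are those with $t\le\tau(v)$. The Lipschitz condition says exactly that this set is closed under dependencies.

Create a *stage* $(t_0,K)$ for each cell $K$ and each multiple $t_0$ of $\ell_K$ with $0\le t_0<T$. Process the stages in nondecreasing order of $t_0$. Stage $(t_0,K)$ performs the updates needed for the replacement
$$\tau(v)\leftarrow\max\big\{\tau(v),\ \min\{T,\ t_0+\ell_K-d(v,K)\}\big\}.$$
Maxima and minima preserve the Lipschitz condition.

Before any stage starting at $t_0>0$, each cell $K'$ has had a stage starting in $[t_0-\ell_{K'},\,t_0-1]$. So $\tau\ge t_0$ everywhere, and stage $(t_0,K)$ changes $\tau$ only on $H_K$. A halo of volume above $M$ is a singleton with step 1, and its stage has at most one update. The nonempty stages are the required tiles. $\square$

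**Lemma 3.4.** *Suppose an $M$-tiling of cost $c(M)$ is given for each $M$ in a finite set $\mathcal M$. There is one order that, for every $M\in\mathcal M$, causes at most $12c(M)$ misses in a least-recently-used (LRU) cache of at least $3M$ words.*

The current term and the running sum are kept in two additional registers.

*Proof.* Let $M_0=\min\mathcal M$. Let $M_{i+1}$ be the least $M>M_i$ in $\mathcal M$ with $c(M)\le c(M_i)/2$, and let $M_k$ be the last value selected. Write $\iota_j(v,t)$ for the index of the tile containing $(v,t)$ in the $M_j$-tiling. Sort the updates lexicographically by
$$\big(\iota_k(v,t),\ \dots,\ \iota_0(v,t),\ t\big),$$
breaking ties arbitrarily. Every coordinate is nondecreasing along a dependency and the last is increasing, so this is a valid order.

Given $M\in\mathcal M$, take the largest $i$ with $M_i\le M$. Then $c(M_i)\le2c(M)$. Group the updates by $(\iota_k,\dots,\iota_i)$. Each group is consecutive in the order and lies inside one tile of the $M_i$-tiling.

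Suppose $v$ lies in $n_j(v)$ footprints of the $M_j$-tiling. The monotone sequence $\iota_j(v,1),\dots,\iota_j(v,T)$ changes $n_j(v)-1$ times. Hence $v$ occurs in at most $\sum_{j\ge i}n_j(v)$ groups. The footprints of the groups thus have total volume at most
$$\sum_{j\ge i}c(M_j)\le2c(M_i)\le4c(M).$$

A group with footprint $S$ touches $\operatorname{vol}(S)$ weights and at most $2\operatorname{vol}(S)$ value slots. If $\operatorname{vol}(S)\le M$, LRU loads each of these at most once during the group. Otherwise the group is one update, with at most $3\operatorname{vol}(S)$ accesses. In both cases it causes at most $3\operatorname{vol}(S)$ misses. $\square$

**Theorem 3.5 (One Order Is Optimal for Every Cache).** *There is an absolute constant $C$ with the following property. For every $\mathcal G$ and $T$ there is an order whose traffic under LRU with $3M$ words is at most $C\,\Phi(M)$, simultaneously for all $M$. Consequently*
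$$\Phi(2M)/12\le Q(M),\qquad Q(3M+2)\le C\,\Phi(M),$$
*and with $6M$ words this order has traffic at most $12C\,Q(M)$ for every $M$.*

*Proof.* Apply Theorem 3.2 and Lemma 3.3 to an optimal solution of (2) for each $M\le m$, and then apply Lemma 3.4. For $M>m$ we have $\Phi(M)=\Phi(m)$. Write-backs number at most the misses. The comparison with $Q(M)$ is Theorem 3.1. $\square$

Thus knowing the cache size, recomputing values and storing partial sums are together worth only constant factors, on every graph.

## 4 Parallelism and Fast Construction

Consider $P$ threads, each with a private cache of $M$ words, that communicate through the shared memory as in [14]. In one time step each thread performs one operation or one transfer. Let $Q_P(M)$ be the least total traffic.

For a partition of $E$ into blocks, let $\lambda_v$ be the number of blocks containing an edge at $v$. Define
$$\sigma(M)=\min\sum_v(\lambda_v-1),$$
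where the minimum is over partitions into blocks of at most $M$ edges. This is the replication objective of [21]. It counts duplicated measures in the blocks' working sets, and is an additive analogue of the neighbor-overlap objective of [1].

**Theorem 4.1 (Traffic with $P$ Threads).** *For every $\mathcal G$, $T$, $P$ and $M$,*
$$Q_P(M)\ge\max\Big\{\frac{\Phi(2PM)}{12},\ \frac{T\,\sigma(2M)}{3(1+\ln\Delta)}\Big\}.$$
*Conversely, if $M>\Delta$, then $P$ threads with caches of $O(M)$ words can evaluate (1), without recomputation, using*
$$O\big(\Phi(PM)+T\sigma(M)\big)\ \text{transfers}\qquad\text{and}\qquad O\big(Tm/P+TM\log 2T\big)\ \text{time steps}.$$
*In particular, the speedup is linear when $PM\log2T\le m$.*

*Proof.* **The first lower bound.** Regard the $P$ caches as one cache of $PM$ words, as in [14], and apply Theorem 3.1.

**The second lower bound.** Take a run with traffic $Q$, and empty all caches at its end. Split each thread's activity into phases of $M$ transfers, the last possibly shorter.

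Fix a phase. A pair $(v,t)$, with $0\le t\le T$, is *external* if its value or one of its partial sums is transferred during the phase or is cached at either end of it. A single term counts as a partial sum. The pair is *internal* if it is not external and $z_v^t$ is computed in the phase. Let $e(v)$ and $c(v)$ count the external and internal pairs at $v$, and put $a(v)=c(v)+e(v)$. Each boundary between phases contributes at most $2M$ external pairs and follows $M$ transfers, so
$$\sum_{\text{phases}}\sum_ve(v)\le3Q. \tag{5}$$

For an edge $uv$, set $y(uv)=\min\{a(u),a(v)\}$ if $w_{uv}$ or $w_{vu}$ is present in the phase, and $y(uv)=0$ otherwise. At most $2M$ edges have $y>0$.

If $(v,t)$ is internal, all its terms are formed in the phase. Then for every neighbor $u$, the weight $w_{vu}$ is present and $(u,t-1)$ is internal or external. Therefore
$$c(v)\le y(uv)\le c(v)+e(v)\qquad\text{for every edge }uv. \tag{6}$$

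We also have $\sum_{\text{phases}}y(uv)\ge T$. To see this, fix one computation of $z_v^t$ for each $t$, and trace it back to the phase in which its term for $u$ was formed. In that phase $w_{vu}$ is present, and $(u,t-1)$ is internal or external. So is $(v,t)$, since either the computation finishes in that phase or a partial sum leaves it.

Collect the nonempty sets $\{uv:y(uv)\ge j\}$, over all integers $j\ge1$ and all phases, with multiplicity. Each has at most $2M$ edges, and each edge lies in at least $T$ of them. Say that a set *splits* $v$ if it contains some but not all of the edges at $v$. By (6), at most $\sum_{\text{phases}}e(v)$ sets split $v$.

Give the sets independent exponential clocks of rate 1, and assign each edge to the earliest set containing it. Among the sets that do not split $v$, at most one receives an edge at $v$. A set that splits $v$ receives one with probability at most
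$$\int_0^\infty e^{-x}\min\{1,\Delta e^{-(T-1)x}\}\,dx\le\int_0^\infty\min\{1,\Delta e^{-Tx}\}\,dx=\frac{1+\ln\Delta}{T}.$$
By (5), the expectation of $\sum_v(\lambda_v-1)$ is at most $3Q(1+\ln\Delta)/T$, as required.

**The upper bound.** Take the $PM$-cover from Theorem 3.2. Since $M>\Delta$, all its halos have volume at most $PM$. Repeatedly merge two cells of equal step whose halos both have volume at most $PM/2$. This increases neither the cost nor the total halo volume. At most $22m/(PM)+1+\log_2T$ cells remain.

Fix an edge partition attaining $\sigma(M)$, and run the stages of Lemma 3.3 one after another. In a stage with halo $H$, at most $PM$ edges meet $H$. Group these edges by block, and assign the groups greedily so that each thread receives at most $2M$ edges. Similarly, give each $v\in H$ with $\lambda_v>1$ an owner, so that each thread owns volume at most $2M$. Each thread loads the weights of its edges. It also loads the value slots and self-weights of their endpoints and of the vertices it owns. This, together with the final write-back, takes $O(\operatorname{vol}(H))$ transfers and $O(M)$ steps.

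Perform the stage in at most $\ell_K$ rounds, one for each value of $t$. If $\lambda_v=1$, one thread performs the update at $v$ locally. Otherwise the threads holding edges at $v$ send partial sums to its owner and read back the new value. This takes at most $3\lambda_v+1\le7(\lambda_v-1)$ transfers.

Every update is performed once, so these exchanges cost at most $7T\sigma(M)$ overall. A round takes $O(M)$ steps, and each cell accounts for at most $T$ rounds. The bound on the number of cells gives the running time. $\square$

The program (2) can have exponentially many variables. For a fast construction we use balls. Let $r_M(v)$ be the largest $r\in\{1,\dots,T\}$ for which $B(v,r)$ is $M$-admissible. This function is Lipschitz. Since $h_S(v)\le r_M(v)$ for every admissible $S$,
$$\Phi(M)\ \ge\ \Psi(M):=T\sum_v\frac{s(v)}{r_M(v)}. \tag{7}$$

---
**Algorithm 1** Cover construction for a power of two $M$ with $4\le M<m$

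1. Place $s(v)$ tokens at each vertex $v$. Keep each token independently with probability $p=\min\{1,C_0\ln m/M\}$, for a large constant $C_0$.
2. Let $R(v)$ be the distance from $v$ to its $(\lfloor pM/2\rfloor+1)$-th nearest kept token, clamped to $[1,T]$.
3. Make each vertex with $R(v)<16\ln M$ a singleton cell with step 1.
4. **For** each power of two $L$, let $V_L$ be the remaining vertices with $4L\le R(v)<8L$. Each $c\in V_L$ draws an independent exponential variable $\delta_c$ of rate $\beta=2\ln M/L$. Assign $v\in V_L$ to a center $c\in V_L$ maximizing $\min\{\delta_c,L\}-d(v,c)$. The resulting cells have step $\ell=\lfloor1/\beta\rfloor$.
---

**Theorem 4.2 (Nearly Linear Planning).** *In time $O(m\operatorname{polylog}m)$ one can compute covers that specify an order with the following property. With high probability, for every $M$, its traffic under LRU with $48M$ words is $O(\log 2M)\cdot Q(M)$. The order can be listed in time $O(Tm\operatorname{polylog}(Tm))$.*

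*Proof.* Consider Algorithm 1. By Chernoff bounds over the at most $n^2$ balls, with high probability every ball of volume above $M$ has more than $pM/2$ kept tokens, and every ball of volume at most $M/4$ has at most $pM/2$. On this event
$$r_{M/4}\le R\le r_M.$$
The function $R$ is Lipschitz. It is found in time $O(m\log m)$ by a simultaneous breadth-first search in which each vertex forwards only its $\lfloor pM/2\rfloor+1$ nearest tokens.

The singletons of step 3 cost $O(\log M)\Psi(M/4)$. In step 4 we have $1\le\ell\le L$ whenever $V_L\ne\emptyset$. Each vertex has a nonnegative score as its own center, so the cell of $c$ lies within distance $L$ of $c$. Its halo lies in $B(c,2L)$ and is admissible.

Fix $u$ with $d(u,v)<L$ for some $v\in V_L$. No other vertex can lie in a halo at this scale. Any center whose halo contains $u$ belongs to $A=V_L\cap B(u,2L)$. Since $A\subseteq B(v,3L)$, we have $|A|\le M$.

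The probability that some $c\in A$ has $\delta_c>L$ is at most $Me^{-\beta L}=1/M$. That event therefore contributes at most 1 to the expected number of halos containing $u$.

Outside that event, suppose the halo of $c$ contains $u$. By the triangle inequality, the score $\delta_c-d(u,c)$ is within $2\ell$ of the maximum score over $A$. For every real $y$,
$$\Pr[\delta_c\ge y-2\ell]\le e^{2\beta\ell}\Pr[\delta_c\ge y].$$
Conditioning on the other shifts, the probability that $c$ is within $2\ell$ of the maximum is thus at most $e^2$ times the probability that it attains the maximum. The latter probabilities sum to 1. So $u$ lies in at most $e^2+1$ halos at this scale, in expectation.

Since $3L<R(u)<9L$, each $u$ is involved in at most two scales. At each of them $\lceil T/\ell\rceil=O(T\log M/R(u))$. The expected halo volume is therefore $O(m)$, and the expected cost is $O(\log M)\Psi(M/4)$.

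There are $O(\log m)$ scales, each needing one shortest-path computation. The halos are found in time proportional to their volume. Repeat step 4 $O(\log m)$ times, abandoning a repetition if its halo volume exceeds a large constant times $m$, and keep the cheapest result. By Markov's inequality the cost bound then holds with high probability.

Do this for every power of two $4\le M<m$, add the one-tile tiling for $M=m$, and apply Lemmas 3.3 and 3.4. Listing the order requires only simulating the stages and sorting.

Finally, given any $M$, take a power of two $M'\in[8M,16M)$. If $M'<m$, then (7) and Theorem 3.1 give $\Psi(M'/4)\le\Phi(2M)\le12Q(M)$. If $M'\ge m$, use the one-tile tiling, whose cost is $m\le Q(M)$. $\square$

Three remarks delimit these results.

(a) Running Algorithm 1 with $R=r_M$, for any $M\ge2$, shows that $\Psi(M)\le\Phi(M)\le O(\log M)\Psi(M)$ on every graph.

(b) We do not know whether the constant-factor order of Theorem 3.5 can be found in polynomial time on all graphs. We also do not know whether the factor $\ln\Delta$ in Theorem 4.1 is needed.

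(c) Our transfers are single words, which suits MP because a measure over dozens of classes already fills a cache line. We make no claim of obliviousness to longer lines.

## 5 Results for Graph Families

*Manifold-like and minor-free graphs:* Call $\mathcal G$ *$\beta$-decomposable*, for $\beta\ge1$, if for each $D\ge1$ it has a random partition into parts of $d$-diameter at most $D$ with the following property. For each $v$, with probability at least $1/2$, the part of $v$ contains all vertices within distance $D/\beta$ of $v$. This holds with $\beta=O(1)$ for graphs excluding a fixed minor [22, 23] and for graphs of bounded doubling dimension [24]. In both cases the partitions can be sampled in polynomial time.

**Corollary 5.1.** *If $\mathcal G$ is $\beta$-decomposable, then $\Psi(M)\le\Phi(M)\le21\beta\,\Psi(M)$. For the two families above, an order within a constant factor of optimal for all $M$ can be found in randomized time polynomial in $m$ and $T$.*

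*Proof.* Give mass $T$ to each singleton $\{v\}$ with $r_M(v)=1$. For $D=1,2,4,\dots$, let $W_D=\{v:2D\le r_M(v)<4D\}$, and add to $x_S$ the mass
$$\frac{2\beta T}{D}\,\Pr[\,S\text{ is a part at scale }D\text{ and meets }W_D\,].$$
Such parts are admissible. Each $v\in W_D$ has depth at least $D/\beta$ with probability at least $1/2$, so $x$ is feasible.

A vertex $u$ in such a part has $r_M(u)<5D$. Summing the geometric series over $D$, the total mass of parts containing $u$ is at most $20\beta T/r_M(u)$. This proves the inequality.

For the algorithm, replace each distribution by $O(\log n)$ samples and double the masses. Chernoff bounds give feasibility with high probability. The random construction in Theorem 3.2 then runs in expected polynomial time, if we accept outcomes within twice the expected halo volume. Apply Lemmas 3.3 and 3.4. $\square$

In particular, suppose balls of radius $r$ have volume $\Theta(r^k)$ up to the diameter, for a fixed $k$, as the manifold assumption suggests. Such a graph is doubling, so for $M<m$,
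$$\Phi(M)=\Theta\big(m+Tm/M^{1/k}\big).$$
The bound known for grids is thus attained without coordinates or regular structure. For large $T$ and $M\le m/2$, it is smaller by a factor of order $M^{1/k}$ than the traffic of any sweep-by-sweep node ordering.

Varying the step is essential even on trees. Attach a complete binary tree of volume between $2M$ and $5M$ to a path with $M^2$ vertices, and take $T\ge M$. The tree forces any common step to be $O(\log M)$, so such covers cost $\Omega(Tm/\log M)$. Corollary 5.1 gives $\Phi(M)=O(Tm/M)$.

*Graphs with the same ball growth:* Let $\bar h(M)$ be the largest average depth $|S|^{-1}\sum_vh_S(v)$ of a nonempty $M$-admissible set.

**Corollary 5.2.** *On a regular graph, $\Phi(M)\ge Tm/\bar h(M)$. Equality holds on a vertex-transitive graph.*

*Proof.* Summing the constraints of (2) gives the inequality. For equality, spread mass uniformly over the images of a maximizing set under all automorphisms. $\square$

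Take $T\ge\log M$ and $M\le m/2$, with $M$ large. On a cubic expander the sets $\{h_S\ge j\}$ shrink geometrically in $j$. Hence $\bar h(M)=O(1)$ and $\Phi(M)=\Theta(Tm)$.

Compare the cube-connected cycles. Their vertices are pairs $(x,j)\in\{0,1\}^k\times\mathbb Z_k$, and an edge either flips $x_j$ or changes $j$ by one. For $L<k$, let $S$ consist of the vertices with $1\le j\le L$ and $x$ supported on $\{1,\dots,L\}$. This set has volume $4L2^L$, and the distance from $(x,j)\in S$ to its complement is $\min\{j,L+1-j\}$. Choosing $L=\Theta(\log M)$ and using (7) gives $\Phi(M)=\Theta(Tm/\log M)$.

Both graphs are cubic and have $r_M=\Theta(\log M)$. So both ends of remark (a) occur, and no formula in terms of the order of $r_M$ can replace (2).

*When a cache helps at all:* A family of graphs is *hyperfinite* [25] if for every $\delta>0$ there is a $k$ such that each member can be split into components of at most $k$ vertices by deleting at most $\delta n$ edges.

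**Corollary 5.3.** *A family of bounded degree is hyperfinite if and only if, for every $\varepsilon>0$, there are $M$ and $T$ such that $Q(M)\le\varepsilon Tm$ for all its members.*

*Proof.* Suppose the family is hyperfinite. Delete at most $\delta n$ edges, and give mass 1 to each remaining component. Give mass $T$ to each singleton at distance less than $T$ from an endpoint of a deleted edge. Every other vertex has depth $T$ in its component. Thus, for $M=k(\Delta+1)$,
$$\Phi(M)\le m+2\delta nT(\Delta+1)^{T+1}.$$
Choose $T$ large and then $\delta$ small, and apply Theorem 3.5.

Conversely, Theorem 4.1 with $P=1$ gives $\sigma(2M)\le3(1+\ln\Delta)\varepsilon m$. In a partition attaining $\sigma(2M)$, delete all edges at vertices with $\lambda_v>1$. This removes at most $\Delta\sigma(2M)$ edges, which is $O(\varepsilon n)$ for bounded $\Delta$. The edges of each remaining component lie in one block, so each component has at most $2M+1$ vertices. $\square$

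## References

[1] A. Subramanya and J. Bilmes, "Entropic graph regularization in non-parametric semi-supervised classification," in *NIPS*, 2009.

[2] X. Zhu and Z. Ghahramani, "Learning from labeled and unlabeled data with label propagation," tech. rep., Carnegie Mellon University, 2002.

[3] J.-W. Hong and H. T. Kung, "I/O complexity: The red-blue pebble game," in *STOC*, 1981.

[4] C. E. Leiserson, S. Rao, and S. Toledo, "Efficient out-of-core algorithms for linear relaxation using blocking covers," *Journal of Computer and System Sciences*, vol. 54, pp. 332–344, 1997.

[5] M. Frigo and V. Strumpen, "Cache oblivious stencil computations," in *ICS*, 2005.

[6] M. M. Strout, L. Carter, J. Ferrante, and B. Kreaseck, "Sparse tiling for stationary iterative methods," *International Journal of High Performance Computing Applications*, 2004.

[7] J. Demmel, M. Hoemmen, M. Mohiyuddin, and K. Yelick, "Avoiding communication in computing Krylov subspaces," tech. rep. UCB/EECS-2007-123, 2007.

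[8] C. Alappat, G. Hager, O. Schenk, and G. Wellein, "Level-based blocking for sparse matrices: Sparse matrix-power-vector multiplication," arXiv:2205.01598, 2022.

[9] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight, and O. Schwartz, "Communication lower bounds and optimal algorithms for numerical linear algebra," *Acta Numerica*, 2014.

[10] G. Bilardi and E. Peserico, "A characterization of temporal locality and its portability across memory hierarchies," in *ICALP*, 2001.

[11] T. Carpenter, F. Rastello, P. Sadayappan, and A. Sidiropoulos, "Brief announcement: Approximating the I/O complexity of one-shot red-blue pebbling," in *SPAA*, 2016.

[12] E. Solomonik, E. Carson, N. Knight, and J. Demmel, "Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations," in *SPAA*, 2014.

[13] M. A. Bender, B. C. Kuszmaul, S.-H. Teng, and K. Wang, "Optimal cache-oblivious mesh layouts," arXiv:0705.1033, 2007.

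[14] T. Böhnlein, P. A. Papp, and A. N. Yzelman, "Red-blue pebbling with multiple processors: Time, communication and memory trade-offs," arXiv:2409.03898, 2024.

[15] "External-memory BFS, shortest paths, and DFS in near-optimal I/Os," arXiv:2612.25051, 2026.

[16] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM*, 2002.

[17] R. Krauthgamer and T. Roughgarden, "Metric clustering via consistent labeling," *Theory of Computing*, 2011.

[18] S. Alstrup, M. A. Bender, E. D. Demaine, M. Farach-Colton, T. Rauhe, and M. Thorup, "Efficient tree layout in a multilevel memory hierarchy," arXiv:cs/0211010.

[19] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," in *SPAA*, 2015.

[20] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *Journal of Computer and System Sciences*, 1997.

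[21] J. E. Gonzalez, Y. Low, H. Gu, D. Bickson, and C. Guestrin, "PowerGraph: Distributed graph-parallel computation on natural graphs," in *OSDI*, 2012.

[22] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *STOC*, 1993.

[23] J. Fakcharoenphol and K. Talwar, "An improved decomposition theorem for graphs excluding a fixed minor," in *APPROX*, 2003.

[24] A. Gupta, R. Krauthgamer, and J. R. Lee, "Bounded geometries, fractals, and low-distortion embeddings," in *FOCS*, 2003.

[25] G. Elek, "The combinatorial cost," *L'Enseignement Mathématique*, 2007.
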